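# Computational Thresholds for the Linear Generalized Method of Moments

Claude

*Autonomous unpublished manuscript*

In the continuously updated generalized method of moments (GMM), the parameter enters the weighting matrix, which makes the objective function hard to minimize or to sample from. We determine how much extra identification strength a fast estimator needs as a result. We consider correctly specified linear models with $p$ parameters, $m$ moments and $n$ independent and identically distributed units. The second-moment matrix of the moments is known within a factor of three, and varies by at most a factor $\kappa$ over normalized parameter values.

Let $p$ be fixed, let $n$ and $\kappa$ be powers of $m$, and ignore factors $m^{o(1)}$. Exhaustive search is then consistent at strength $\sqrt m$. We propose a sampler whose running time is a polynomial of degree independent of $p$. It is consistent at strength $\sqrt m+\min(\sqrt\kappa,m)$ in single-equation instrumental variables regression, and at strength $\sqrt{m\kappa}+\kappa$ for general linear moments. Under the randomized exponential time hypothesis, both exponents are optimal when $n$ is of larger order than $m^2\kappa$: for every sufficiently large fixed $p$, uniform consistency below them requires time $m^{\Omega(p/\log p)}$. Clusters of two observations already force the second threshold.

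**Key Words:** Clustered data; Computational complexity; Continuous updating; Instrumental variables; Iterative Monte Carlo; Many weak moments.

## 1. INTRODUCTION

The generalized method of moments (GMM) of Hansen (1982) weights the moment conditions by the inverse of their covariance matrix, which depends on the unknown parameter. The continuously updated estimator (CUE) keeps this dependence in the objective function (Hansen, Heaton, and Yaron 1996), as does the corresponding quasi-posterior (Chernozhukov and Hong 2003). Yin, Ma, Liang, and Yuan (2011) identified this dependence as the main obstacle to computation, and their stochastic GMM sampler removes it by evaluating the weight at the preceding draw. For a fixed, strongly identified model, a weight held at a consistent estimate loses nothing to first order. With many weak moments, however, continuous updating can be consistent when two-step GMM is not (Newey and Windmeijer 2009). This raises the question of whether a fast algorithm can always retain the statistical benefit of continuous updating.

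When error variances are bounded above and below, the answer for consistency is yes. Jackknife estimators are consistent once the concentration parameter exceeds the square root of the number of instruments in order (Chao et al. 2012; Hausman et al. 2012), and this order is necessary (Mikusheva and Sun 2022). On the computational side, Belloni and Chernozhukov (2009) obtained polynomial bounds for Metropolis chains started in the approximate support of an asymptotically normal quasi-posterior. Forneron and Zhong (2025) proved global convergence of optimizers under conditions on the Jacobian, and Moreira, Newey, and Sharifvaghefi (2026) developed algebraic methods for the CUE. These results do not determine what can be estimated quickly when the weight varies substantially with the parameter.

In this article, we answer that question for linear moments, at the level of polynomial orders and under standard complexity assumptions. We first construct a sampler that averages the weight over many draws from the preceding iteration. In a single equation with independent observations, it matches the order $\sqrt m$ of exhaustive search until the weight varies by a factor of $m$, the number of moments. Up to logarithms, it never needs strength beyond order $m$. We then prove matching lower bounds for all estimators, whether or not they use the GMM objective function. With clustered data, any polynomial variation of the weight separates what is statistically possible from what is computationally feasible.

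Worst-case hardness of structured singularity problems is classical (Poljak and Rohn 1993), but does not by itself apply to data from a correctly specified model. We bridge this gap by hiding a worst-case instance in sampling noise, as Zhang, Wainwright, and Jordan (2014) did for sparse regression. The routing argument that keeps $p$ fixed follows the approach of Marx (2010). The sampler combines the lagged weight of Yin et al. (2011) with sample splitting (Angrist and Krueger 1995), and its analysis uses a log-determinant potential familiar from sequential regression (Lai and Wei 1982).

Section 2 sets up the model and records what is attainable without a time limit. Section 3 presents the sampler and its guarantee, Section 4 gives the lower bounds, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. CONTINUOUSLY UPDATED AND BAYESIAN GMM ESTIMATORS

Let $d=p+1$, and let $A_1,\dots,A_n$ be independent copies of a random $m\times d$ matrix $A$ with finite second moments and mean $M$. The moment function is $u_i(\beta)=A_ib$, where $b=(1,\beta^T)^T$, and we assume $E\{u_i(\beta_0)\}=0$. In single-equation instrumental variables (IV) regression, $A_i=z_i(y_i,-x_i^T)$ has rank at most one. For clustered data, $A_i$ is the sum of such terms over a cluster. Any matrix of rank at most two arises from a cluster of two observations.

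With $U_n(\beta)=n^{-1}\sum_iu_i(\beta)$, define
$$
Q_n(\beta)=U_n^T(\beta)\Sigma_n^{-1}(\beta)U_n(\beta),\qquad
\Sigma_n(\beta)=\frac1{n^2}\sum_{i=1}^nu_i(\beta)u_i^T(\beta)-\frac1nU_n(\beta)U_n^T(\beta).
$$
The CUE minimizes $Q_n$, and the quasi-posterior has density proportional to $\exp(-Q_n/2)$.

Suppose that $\Omega(b)=E(Abb^TA^T)$ is positive definite for $b\ne0$. The population criterion is
$$
L(b)=n(Mb)^T\Omega(b)^{-1}Mb .
$$
It is at most $n$ and is unchanged when $b$ is rescaled. We write $L(\beta)$ for its value at $(1,\beta^T)^T$. The *identification strength*
$$
\mu=\inf_{\beta\ne\beta_0}\frac{L(\beta)}{\min(1,|\beta-\beta_0|^2)}
$$
plays the role of the concentration parameter. Any estimator with $L(\widehat\beta)=o_P(\mu)$ is consistent.

Besides the data, an estimator receives a number $\kappa\ge1$ and a *pilot* $V(b)=\sum_jB_jbb^TB_j^T$, specified by at most $n$ matrices $B_j$, such that
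$$
\Omega(b)\preceq V(b)\preceq3\Omega(b),\qquad V(b)\preceq\kappa V(b')\qquad(|b|=|b'|=1). \tag{2.1}
$$
Thus $\kappa$ measures how much the weight varies with the parameter. It is invariant under nonsingular linear transformations of the moments.

A pilot can be estimated from an independent sample of size $n$. Let $\mathcal C=E\{\operatorname{vec}(A)\operatorname{vec}(A)^T\}$ and $\xi=\mathcal C^{-1/2}\operatorname{vec}(A)$, using a generalized inverse if necessary. By Chebyshev's inequality in the Frobenius norm, twice the sample version of $\Omega$ satisfies the first part of (2.1) with probability at least $1-4E|\xi|^4/n$.

Let $\mathcal M_2(\kappa)$ be the class of all such models and pilots. Let $\mathcal M_1(\kappa)$ be the single-equation subclass, in which $A$ and every $B_j$ have rank at most one. The following benchmark uses standard arguments and is included for comparison. Throughout, $c$ and $C$ denote positive constants that may change between occurrences and are absolute unless stated otherwise.

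**Proposition 1.**

(i) *On $\mathcal M_2(\kappa)$, there is a grid search over $(2pn\kappa)^{O(p)}$ points for which $L(\widehat\beta)\le Cp\sqrt m\log(2pn\kappa)$ with probability at least $1-1/n$.*

(ii) *Let $p$ be fixed, $m\to\infty$, $\kappa\le n\le m^{O(1)}$ and $\beta_0\in[0,1]^p$. Assume that $\mathcal C$ is nonsingular and $m^2(E|\xi|^4)^{3/2}/n\to0$. Then the CUE and a draw from the quasi-posterior, both restricted to $[0,1]^p$, satisfy $L=O_P(\sqrt{m\log m})$.*

## 3. AVERAGED-WEIGHT GMM SAMPLER

A single frozen weight can distort $L$ by a factor of order $\kappa$. We therefore average over the weights at many draws. For the class $\mathcal M_r(\kappa)$ and a level $\alpha\in(0,1/4)$, set
$$
s=\begin{cases}(\alpha/3)\max(\kappa^{-1/2},m^{-1}),&r=1,\\ (\alpha/3)\kappa^{-1/2},&r=2,\end{cases}
\qquad T=\Big\lceil\frac d\alpha\log(1+\kappa nm)\Big\rceil,\qquad N=\Big\lceil\frac{10^4d^2}{s^4}\Big\rceil .
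$$

(1) Form $2T$ disjoint batches of size $\nu=\lfloor n/(2T)\rfloor$, with sample means $\bar A_k$ and $\bar A_k'$ for $0\le k<T$. Set $P_0=I_d$.

(2) At iteration $k$, draw $b^{(1)},\dots,b^{(N)}$ independently from the density proportional to $\exp(-b^TP_kb/2)$. Compute
$$
\Phi_k=\sum_jB_jP_k^{-1}B_j^T,\qquad
H_k=\frac{\sqrt\nu}N\sum_{i=1}^N\{V(b^{(i)})+s^2\Phi_k\}^{-1}\bar A_kb^{(i)}b^{(i)T}.
$$

(3) Freeze the resulting weight and apply it to the other batch:
$$
W_k=\frac{H_kP_kH_k^T}{1+\operatorname{tr}(\Phi_kH_kP_kH_k^T)},\qquad
P_{k+1}=P_k+\frac{\alpha\nu}d\,\bar A_k'^TW_k\bar A_k'.
$$

(4) After $T$ iterations, choose $K$ uniformly from $\{0,\dots,T-1\}$. Draw $b=(b_0,\dots,b_p)^T$ from $N(0,P_K^{-1})$ and return $\widehat\beta=(b_1,\dots,b_p)^T/b_0$.

Each sampling density is a product of GMM pseudo-likelihoods with frozen weights and a normal prior. It is therefore exactly normal, and no starting value near $\beta_0$ is needed. For example, if $V(b)=|b|^2V_*$, the columns of $H_k$ lie in the span of $V_*^{-1}\bar A_k$, and the iteration is a form of split-sample IV. In general, $H_k$ also picks up combinations of moments that have small variance only near particular parameter values.

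Define
$$
\rho_1=\sqrt m+\min(\sqrt\kappa,m),\qquad \rho_2=\sqrt{m\kappa}+\kappa .
$$

**Theorem 1.** *Let $r\in\{1,2\}$ and $n\ge2T$. For every model in $\mathcal M_r(\kappa)$, with probability at least $1-4\alpha$,*
$$
L(\widehat\beta)\le C\alpha^{-5}p^3\rho_r\log^2(1+\kappa nm).
$$
*The number of arithmetic operations, square roots and normal variates used is polynomial in $(n,m,p,\alpha^{-1},\log\kappa)$ for $r=1$, and in $(n,m,p,\alpha^{-1},\kappa)$ for $r=2$.*

Given the pilot, the theorem needs only second moments. The improvement for $r=1$ comes from an operator Jensen inequality that is available when the $B_j$ have rank one.

## 4. COMPUTATIONAL LOWER BOUNDS

### 4.1 THRESHOLDS

Fix a rational $a>0$ and an integer $a_0>a+2$, and let $\kappa=\lceil m^a\rceil$ and $n=m^{a_0}$. Then $\rho_r$ has order $m^{t_r(a)}$, where
$$
t_1(a)=\max\{1/2,\min(a/2,1)\},\qquad t_2(a)=\max\{(1+a)/2,\,a\}.
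$$
Let $t>t_r(a)$ and $\alpha=1/\log m$. By Theorem 1, the sampler is uniformly consistent over the models in $\mathcal M_r(\kappa)$ with $\mu\ge m^t$. This holds for fixed $p$, and also for $p\le m^\epsilon$ with $3\epsilon<t-t_r(a)$.

For the converse, let $\mathcal H(p,m)$ consist of the models in $\mathcal M_r(\kappa)$ with
$$
\mu\ge m^t,\qquad \operatorname{rank}(A)\le r,\qquad \beta_0\in[0,1]^p,\qquad \beta_{01}\in\{0,1\}.
$$
Here an estimator is a randomized algorithm that reads its inputs one binary digit at a time. It *succeeds* at $(p,m)$ if it returns the first coordinate $\beta_{01}$ with probability at least $2/3$ under every model in $\mathcal H(p,m)$. Any uniformly consistent estimator succeeds, after rounding, for large $m$.

The randomized exponential time hypothesis (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $\ell$ variables in time $O(2^{\delta\ell})$.

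**Theorem 2.** *Fix $r\in\{1,2\}$, $a$ and $a_0$ as above, and $t<t_r(a)$.*

(i) *Under rETH, there are $c_0>0$ and $p_0$, depending on $(r,a,a_0,t)$, with the following property. For each fixed $p\ge p_0$, no estimator with running time $O(m^{c_0p/\log p})$ succeeds for all large $m$.*

(ii) *If $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\epsilon>0$, no estimator with running time polynomial in $m$ succeeds for all large $m$ and all $p\le m^\epsilon$.*

For $1/2<t<t_r(a)$, the grid search of Proposition 1 is consistent and takes time $m^{O(p)}$. Under rETH, its exponent is therefore optimal up to a factor of order $\log p$. Table 1 summarizes the results.

Table 1. Identification strength for consistent estimation, up to factors $m^{o(1)}$.

| Variation of the weight | Sufficient without a time limit | Polynomial-time threshold, single equation | Polynomial-time threshold, general or clustered |
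|---|---|---|---|
| $\kappa\le m$ | $\sqrt m$ | $\sqrt m$ | $\sqrt{m\kappa}$ |
| $m\le\kappa\le m^2$ | $\sqrt m$ | $\sqrt\kappa$ | $\kappa$ |
| $\kappa\ge m^2$ | $\sqrt m$ | $m$ | $\kappa$ |

NOTE: The degree of the polynomial may not depend on $p$. Necessity in the last two columns holds under the assumptions of Theorem 2.

**Corollary 1.** *Assume rETH and $1/2<t<t_r(a)$. Take $a_0$, and then $p$, sufficiently large. There are subfamilies of $\mathcal H(p,m)$ on which the CUE and a draw from the quasi-posterior, restricted to $[0,1]^p$, are uniformly consistent. On these subfamilies, no algorithm with running time $O(m^{c_0p/\log p})$ does either of the following for all large $m$:*

(a) *compute the first coordinate of the CUE within $1/4$, with probability at least $3/4$;*

(b) *sample from the quasi-posterior with expected total variation error at most $1/4$.*

### 4.2 EXAMPLE

Two moments show the mechanism. Let $\beta_0\in\{-1,1\}$, let $\zeta$ be standard normal, and suppose that
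$$
u(\beta)=\theta\begin{pmatrix}\beta\\1\end{pmatrix}+(\zeta-\theta\beta_0)\begin{pmatrix}1\\ \beta\end{pmatrix}+\text{small noise}.
$$
The moment condition holds at $\beta_0$. The combination $u_2-\beta u_1$ eliminates $\zeta$ and has mean $\theta(1-\beta^2)$, so continuous updating forces $\beta$ close to $\pm1$. Yet if $n\theta^2$ is small, the sign of $\beta_0$ is hidden by $\zeta$, and the data can be simulated without knowing it. Linear equations linking several such coordinates can then determine all the signs, while finding them is a combinatorial problem. The proof extends this idea to many admissible values per coordinate and to matrices of rank one, and uses random signs to reach the exact exponents.

## 5. DISCUSSION

In linear models, the dependence of the weight on the parameter is an intrinsic source of computational difficulty, and Theorems 1 and 2 identify its cost. The cost depends on the sampling design. It stops growing at order $m$ for a single equation with independent observations, whereas it keeps growing with $\kappa$ for clusters of size two.

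The lower bounds concern uniform performance over a class, and they require $\kappa$ to grow. They do not conflict with asymptotic results for a fixed model. Our two bounds agree in their powers of $m$ and $\kappa$, but not in their powers of $p$, and they leave the boundary $t=t_r(a)$ open. The sampler's tuning constants were chosen for the proof, and we have not studied it numerically. We do not claim that the spread of its draws estimates a standard error.

## APPENDIX

Symbols introduced in a part of the Appendix are local to that part.

### A.1 PROOF OF PROPOSITION 1

By (2.1), $\Omega(b')\preceq3\kappa\Omega(b)$ for unit vectors $b,b'$. Since $L\le n$, it follows that if $Mb_*=0$ then
$$
L(b_*+e)\le3\kappa n|e|^2/|b_*+e|^2. \tag{A.1}
$$

(i) Use the grid $(dn\kappa)^{-1/2}(\mathbb Z+1/2)^d\cap[-2,2]^d$, whose points have nonzero first coordinate. By (A.1) with $|b_*|=1$, it contains a point with $L\le3$. Take an odd $T'$ of order $p\log(2pn\kappa)$. If $n<2T'$, the claim follows from $L\le n$. Otherwise form $T'$ pairs of batches of size $\nu'=\lfloor n/(2T')\rfloor$.

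For each pair, $\nu'(\bar Ab)^TV(b)^{-1}\bar A'b$ has mean $f(b)=\nu'(Mb)^TV(b)^{-1}Mb$ and variance at most $2f(b)+m$. Take the constant in $T'$ large. By the Chebyshev and Hoeffding inequalities, with probability at least $1-1/n$ the median over pairs is within $3\{2f(b)+m\}^{1/2}$ of $f(b)$ at every grid point. Its minimizer then has $f\le C\sqrt m$. Finally, $L\le3nf/\nu'\le12T'f$.

(ii) The matrix $O(b)=\Omega(b)^{-1/2}(b^T\otimes I_m)\mathcal C^{1/2}$ has orthonormal rows, and $O(b)\xi=\Omega(b)^{-1/2}Ab$. Let $\widetilde Q_n$ be the version of $Q_n$ with uncentered second moments, so that $Q_n=\widetilde Q_n/(1-\widetilde Q_n/n)$. Since $\|n^{-1}\sum_i\xi_i\xi_i^T-I\|=o_P(1/m)$, we have, uniformly in $b$,
$$
\widetilde Q_n(b)=\{1+o_P(1/m)\}\,|O(b)\sqrt n\,\bar\xi|^2 .
$$
Because $md\,E|\xi|^3/\sqrt n\to0$, Yurinskii's coupling (Pollard 2002, chap. 10) gives a normal vector $y$, with the mean and covariance of $\sqrt n\,\bar\xi$, such that $|\sqrt n\,\bar\xi-y|=o_P(1)$.

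The covariance of $y$ is $I-E\xi E\xi^T$. Hence $|O(b)y|$ is a 1-Lipschitz function of a standard normal vector, and its second moment is within one of $L(b)+m$. For fixed $y$,
$$
|O(b)y|=\sup_{v\neq0}\frac{E\{(y^T\xi)(v^TAb)\}}{\{v^T\Omega(b)v\}^{1/2}},
$$
which is $2\sqrt{3\kappa}\,|y|$-Lipschitz in $b$ on the unit sphere. Gaussian concentration on a net of mesh $n^{-2}$ therefore gives
$$
\sup_b\big||O(b)y|-\{L(b)+m\}^{1/2}\big|=O_P(\sqrt{\log m}).
$$

Thus $Q_n\le m+O_P(\sqrt{m\log m})$ on $\{L\le1\}$. For each fixed $K$, we also have $Q_n\ge m+\{K-O_P(1)\}\sqrt{m\log m}$ on $\{L\ge K\sqrt{m\log m}\}$, with an asymptotic bound on the $O_P(1)$ term that does not depend on $K$. This proves the claim for the CUE. By (A.1), the first set has volume at least $m^{-O(1)}$ in $[0,1]^p$, which proves the claim for the quasi-posterior. ∎

### A.2 PROOF OF THEOREM 1

Condition on the history before iteration $k$, and omit the index $k$. Put $C_j=\Phi^{-1/2}B_jP^{-1/2}$, so that $\sum_jC_jC_j^T=I_m$. For $g\in\mathbb R^d$, define
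$$
S(g)=\sum_jC_jgg^TC_j^T\preceq|g|^2I,\qquad D(g)=\{S(g)+s^2I\}^{-1}.
$$
Set $(\gamma_1,\gamma_{1/2})=(2/s,\ 2+\log(1/s))$ if $r=1$, and $(\gamma_1,\gamma_{1/2})=(s^{-2},s^{-1})$ if $r=2$.

**Lemma A.1.** *If $g\sim N(0,I_d)$, then $S(g)\succeq s^2I$ with probability at least $1-\alpha$. For $h\in\{1/2,1\}$ and every $m\times d$ matrix $Y$,*
$$
E\{(Yg)^TD(g)^hYg\}\le\gamma_h\|Y\|_F^2,\qquad E\operatorname{tr}D(g)^h\le\gamma_hm. \tag{A.2}
$$

*Proof.* Let $b=P^{-1/2}g$ and $\tau=\operatorname{tr}P^{-1}$. The spectral decomposition of $P^{-1}$ and (2.1) give $\Phi\preceq\kappa\tau V(b/|b|)$, so $S(g)\succeq|b|^2I/(\kappa\tau)$. For $x>0$,
$$
\Pr(|b|^2\le x^2\tau)\le e^{1/2}E\exp\{-|b|^2/(2x^2\tau)\}\le e^{1/2}x .
$$
Taking $x=\alpha/3$ proves the first claim when $s=\alpha/(3\sqrt\kappa)$.

If $r=1$, write $C_j=z_jw_j^T$ with $|w_j|=1$, so that $\sum_jz_jz_j^T=I$. Let $F$ be the sum of $z_jz_j^T$ over those $j$ with $|w_j^Tg|<\sqrt2s$. Then $S(g)\succeq2s^2(I-F)$, and Markov's inequality gives $\Pr(\operatorname{tr}F>1/2)\le4ms/\sqrt\pi$. This covers the case $s=\alpha/(3m)$.

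For $r=2$, (A.2) follows from $D\preceq s^{-2}I$. For $r=1$, we use the operator Jensen inequality: $f(Z^T\Lambda Z)\preceq Z^Tf(\Lambda)Z$ when $Z^TZ=I$ and $f$ is operator convex (Hansen and Pedersen 2003). With $f(x)=x^{-h}$, it gives
$$
D(g)^h\preceq\sum_j\{(w_j^Tg)^2+s^2\}^{-h}z_jz_j^T .
$$
For a standard normal $G$, direct integration yields $E(G^2+s^2)^{-h}\le\gamma_h$ and $E\{G^2(G^2+s^2)^{-h}\}\le1\le\gamma_h$. Decomposing $Y^Tz_j$ along $w_j$ and its orthogonal complement, we obtain
$$
E\big[(z_j^TYg)^2\{(w_j^Tg)^2+s^2\}^{-h}\big]\le\gamma_h|Y^Tz_j|^2 .
$$
Summing over $j$ proves both inequalities in (A.2). ∎

Define
$$
M_0=\sqrt\nu\,\Phi^{-1/2}MP^{-1/2},\qquad \ell(g)=(M_0g)^TD(g)M_0g,\qquad R=E\ell(g),
$$
and let $R_*=10^4\alpha^{-1}(d^2\gamma_1+d\gamma_{1/2}\sqrt m)$.

**Lemma A.2.** *If $R\ge R_*$, the conditional expectation of $\log\det P_{k+1}-\log\det P_k$ is at least one.*

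*Proof.* Normalize the two batch means in the same way as $M$, and write the results as $Y=M_0+\Xi$ and $Y'=M_0+\Xi'$. The errors are independent and centered. Each satisfies $E(\Xi gg^T\Xi^T)\preceq S(g)$ for fixed $g$, and hence $E(\Xi\Xi^T)\preceq I$. With $g_i=P^{1/2}b^{(i)}$, put
$$
H=\Phi^{1/2}H_kP^{1/2}=\frac1N\sum_iD(g_i)Yg_ig_i^T,\qquad Z^2=1+\|H\|_F^2 .
$$
Since $\det(I+F)\ge1+\operatorname{tr}F$ for $F\succeq0$,
$$
\frac{\det P_{k+1}}{\det P_k}\ge1+\frac\alpha d\,\frac{\|H^TY'\|_F^2}{Z^2}. \tag{A.3}
$$

*The signal in $H$.* From $D(g)\succeq(|g|^2+1)^{-1}I$, rotational symmetry and $d\ge2$, we get $\|M_0\|_F^2\le4dR$. Consequently
$$
E\ell(g)^2\le3s^{-4}\|M_0\|_F^4\le48d^2s^{-4}R^2 .
$$
Now
$$
\langle H,M_0\rangle=\frac1N\sum_i\ell(g_i)+\frac1N\sum_i(M_0g_i)^TD(g_i)\Xi g_i .
$$
Given the $g_i$, the $i$th term of the second sum is centered and has second moment at most $\ell(g_i)$, because $DSD\preceq D$. Hence $\langle H,M_0\rangle$ has mean $R$ and variance at most $R^2/200+R\le R^2/100$.

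*The size of $H$.* Let $\mathcal A(X)=E_g\{D(g)Xgg^T\}$. This operator is positive semidefinite for the Frobenius inner product, and its norm is at most $\gamma_1$ by (A.2). Thus $\|\mathcal AM_0\|_F^2\le\gamma_1R$. For $\|X\|_F=1$, writing $D=D^{1/4}D^{3/4}$ and applying the Cauchy–Schwarz inequality gives
$$
\langle X,\mathcal A\Xi\rangle^2\le\gamma_{1/2}\,E_g\{(\Xi g)^TD(g)^{3/2}\Xi g\}.
$$
Take the supremum over $X$ and then the expectation over $\Xi$. This yields
$$
E\|\mathcal A\Xi\|_F^2\le\gamma_{1/2}E\operatorname{tr}(D^{3/2}S)\le\gamma_{1/2}E\operatorname{tr}D^{1/2}\le\gamma_{1/2}^2m .
$$
The Monte Carlo error satisfies
$$
E\|H-\mathcal AY\|_F^2\le\frac{d+2}{Ns^4}E\|Y\|_F^2\le\frac{(d+2)(4dR+m)}{Ns^4}\le R+m .
$$
The three components are uncorrelated. With $J=\gamma_1R+\gamma_{1/2}^2m$, we conclude that $E\|H\|_F^2\le2J$.

*The gain.* We also have $E(\|H^T\Xi'\|_F^2\mid H)\le Z^2$. By the Chebyshev and Markov inequalities, the events
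$$
\langle H,M_0\rangle\ge R/2,\qquad Z^2\le21J,\qquad\|H^T\Xi'\|_F\le3Z
$$
hold together with probability at least $1-1/25-1/10-1/9>1/2$. Since $\|H^TM_0\|_F\ge\langle H,M_0\rangle/\sqrt d$ and $R\ge R_*$, on these events
$$
\frac{\|H^TY'\|_F}Z\ge\frac R{\sqrt{84dJ}}-3\ge3\sqrt{d/\alpha}.
$$
The ratio in (A.3) is then at least $10>e^2$. It is always at least one, which proves the lemma. ∎

We now bound the total growth of the determinant. Let $e_*$ be the unit vector along $(1,\beta_0^T)^T$, and let $\pi_k=e_*^TP_ke_*$. This sequence is nondecreasing and starts at one. The inequality $P_k^{-1}\succeq e_*e_*^T/\pi_k$ implies $\Phi_k\succeq V(e_*)/\pi_k$. Because $Me_*=0$ and $\operatorname{tr}(W_k\Phi_k)\le1$,
$$
E(\pi_{k+1}-\pi_k\mid P_k,W_k)=\frac\alpha d\operatorname{tr}\{W_k\Omega(e_*)\}\le\frac\alpha d\pi_k .
$$
Therefore $E\log\pi_T\le\alpha T/d$.

For every unit vector $e$, we have $W_k\preceq\Phi_k^{-1}\preceq\pi_T\kappa\,\Omega(e)^{-1}$ and
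$$
\nu E\{(\bar A_k'e)^T\Omega(e)^{-1}\bar A_k'e\}\le\nu+m .
$$
Summing over $k$ and over an orthonormal basis gives
$$
E\{\operatorname{tr}P_T/(d\pi_T)\}\le1+T\kappa(\nu+m)\le1+\kappa nm .
$$
By the arithmetic–geometric mean inequality and Jensen's inequality,
$$
E\log\det P_T\le d\log(1+\kappa nm)+\alpha T\le2\alpha T .
$$
All increments of $\log\det P_k$ are nonnegative, so Lemma A.2 shows that $\Pr(R_K\ge R_*)\le2\alpha$.

Write the final draw as $b=P_K^{-1/2}g$. By Markov's inequality and Lemma A.1, with probability at least $1-4\alpha$ we have both $\ell(g)\le R_*/\alpha$ and $S(g)^{-1}\preceq2D(g)$. On this event,
$$
L(b)\le\frac{3n}\nu(M_0g)^TS(g)^{-1}M_0g\le\frac{24TR_*}\alpha .
$$
Substituting the values of $T$, $\gamma_1$ and $\gamma_{1/2}$ gives the stated bound. The operation count follows from the sizes of $T$ and $N$, since the draws need only a Cholesky factorization. ∎

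### A.3 CONSTRUCTION OF THE HARD MODELS

A *list problem* of size $(p,q)$, with an integer $q\ge2$, consists of nonempty lists $\mathcal S_1,\dots,\mathcal S_p\subseteq\{0,1/q,\dots,1\}$ and an integer $p\times d$ matrix $\Gamma$ with entries at most $q$ in absolute value. A solution is a point $\beta\in\prod_j\mathcal S_j$ with $\Gamma(1,\beta^T)^T=0$.

**Lemma A.3.** *Let $r\in\{1,2\}$, $m\ge100pq$, $\kappa\ge2$ and $n\ge m^2\kappa$. From a list problem alone, one can construct a pilot and generate a dataset of size $n$ in polynomially many operations. If the problem has a unique solution $\beta_0$, the law of the dataset is within total variation distance $1/20$ of a mixture of sampling laws of models in $\mathcal M_r(\kappa)$. Each of these models has the constructed pilot, true parameter $\beta_0$, $\operatorname{rank}(A)\le r$, and*
$$
\mu\ge c\rho_r/(p^4q^6).
$$

*Proof.* **Step 1: Blocks.** Let $m_0=1$ if $r=1$, and $m_0=q+3$ if $r=2$. Form $G=\lfloor m/m_0\rfloor$ disjoint blocks of $m_0$ moments. Assign one block to each row of $\Gamma$, and assign $k_0=\lfloor G/p\rfloor-1\ge G/(2p)$ blocks to each coordinate $j$. Set
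$$
\eta=8q/\kappa,\qquad\lambda=\max(1,\sqrt{G\eta})/100,\qquad\theta^2=\lambda/n .
$$
The assumptions imply
$$
\lambda\ge\max(1,\sqrt{m/\kappa})/100,\qquad2\theta^2\le\eta. \tag{A.4}
$$

Let $F_jb=(b_0,b_j)^T$. For $\sigma\in\mathcal S_j$, let $v_\sigma$ be the unit vector along $(1,\sigma)^T$, and let $v_*$ correspond to $\sigma=\beta_{0j}$. We call the lines spanned by the $v_\sigma$ admissible. They are separated by angles of at least $1/(2q)$. Let $\delta_j(x)$ be the distance from $x\in\mathbb R^2$ to their union, and let $x^\perp$ denote rotation by a right angle.

Each block assigned to coordinate $j$ receives $m_0\times2$ matrices $\Theta^0$ and $\Delta_l$, and coefficients $\chi_l$, as follows.

- If $r=2$, let $e_\sigma$, $\sigma\in\mathcal S_j$, be distinct standard basis vectors of $\mathbb R^{q+1}$, and set
$$
\Theta^0=\begin{pmatrix}I_2\\0\end{pmatrix},\qquad
\Delta_\sigma=\begin{pmatrix}I_2\\e_\sigma(v_\sigma^\perp)^T\end{pmatrix},\qquad
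\chi_\sigma=1\{\sigma=\beta_{0j}\}.
$$

- If $r=1$, give the $i$th of the $k_0$ blocks the direction $y=(\cos(\pi i/k_0),\sin(\pi i/k_0))^T$. There is one matrix $\Delta$, and
$$
\Theta^0=\delta_j(y)y^T,\qquad\Delta=(y^\perp)^T,\qquad\chi=\delta_j(y)\frac{y^Tv_*}{(y^\perp)^Tv_*}.
$$
We take $\chi=0$ if the denominator vanishes. Note that $|\chi|\le1$, because $\delta_j(y)\le|(y^\perp)^Tv_*|$.

For $u\in[0,1]$, put $\Theta^u=\Theta^0-u\sum_l\chi_l\Delta_l$. In both cases,
$$
\Theta^1v_*=0,\qquad\sum_l\chi_l^2\le1,\qquad\|\Theta^u\|_F^2\le2,\qquad\sum_l\|\Delta_l\|_{\rm op}^2\le4q. \tag{A.5}
$$
Only the $\chi_l$ depend on the solution.

**Step 2: Observations.** Give each block $g$ a sign $\varepsilon_g$. Each observation independently receives label $0$ with probability $1/2$, and label $g$ with probability $1/(2G)$. All variables $z,w,\zeta_l,Z$ below have independent standard normal entries.

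- With label $0$, set $A=(\eta/G)^{1/2}zw^T$, where $z\in\mathbb R^m$ and $w\in\mathbb R^d$.
- With a block assigned to coordinate $j$, the matrix $A$ vanishes outside that block. On it, $A$ equals $YF_j$, where
$$
Y=\theta\varepsilon_g\Theta_g^u+\sum_l\zeta_l\Delta_{gl}+\sqrt\eta\,Z .
$$
- With the block assigned to row $\Gamma_i$, the first row of that block is $\sqrt\eta\,\Gamma_i/(q\sqrt d)$, and all other rows vanish.
- With an unassigned block, set $A=0$.

In every case $\operatorname{rank}(A)\le r$. Let $\mathbb Q_u$ be the law of the sample when the signs are independent and uniform. We generate the dataset from $\mathbb Q_0$, which does not involve the solution. For $u=1$ and any fixed signs, (A.5) shows that the moment condition holds at $\beta_0$.

Define $V_0$ by
$$
2G\,V_0(b)=\eta|b|^2I_m+\operatorname{blockdiag}_g\Big(\sum_l\Delta_{gl}xx^T\Delta_{gl}^T\Big).
$$
Here $x=F_jb$ on blocks assigned to coordinate $j$, and the second term vanishes elsewhere. By (A.4) and (A.5), $V_0\preceq\Omega\preceq3V_0$. For unit $b$, we have $\eta I\preceq2GV_0(b)\preceq(\eta+4q)I$, and $1+4q/\eta\le\kappa$. Hence $V=3V_0$ satisfies (2.1). It does not involve the solution, and it is represented by at most $md+m\le n$ matrices of rank at most $r$.

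**Step 3: The solution is hidden.** We bound the Fisher information $\mathcal I(u)$ in the larger experiment that also reveals the labels. Given the labels, the blocks are independent.

Consider a coordinate block with $n_g$ observations. Given its sign, $\operatorname{vec}(Y)$ has covariance $\eta I+\sum_l\operatorname{vec}(\Delta_l)\operatorname{vec}(\Delta_l)^T$, which is free of $u$. After whitening and stacking, the observations form a vector $X$ with law $\frac12N(\psi,I)+\frac12N(-\psi,I)$. By (A.5), $\psi$ and its derivative in $u$ satisfy
$$
|\psi|^2\le2n_g\theta^2/\eta,\qquad|\dot\psi|^2\le n_g\theta^2 .
$$

The score is $(\dot\psi^TX)\tanh(\psi^TX)-\dot\psi^T\psi$. Its variance is at most $|\dot\psi|^2$, the information when the sign is observed. If $|\psi|\le1$, every unit projection of $X$ has fourth moment at most $10$, so the variance is also at most
$$
E\{(\dot\psi^TX)^2(\psi^TX)^2\}\le10|\dot\psi|^2|\psi|^2 .
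$$
In all cases it is at most $|\dot\psi|^2\min(1,10|\psi|^2)$. Since $\sum_gEn_g\le n$ and $\sum_gEn_g^2\le n^2/G$,
$$
\mathcal I(u)\le\min\{\lambda,\ 20\lambda^2/(G\eta)\}\le1/100 .
$$
Therefore $\|\mathbb Q_0-\mathbb Q_1\|_{\rm TV}\le\frac12\int_0^1\mathcal I(u)^{1/2}du\le1/20$.

**Step 4: The criterion enforces the lists.** Take $u=1$ and fix the signs. Since $\Omega\preceq V$,
$$
L(b)\ge\frac\lambda{6G}\sum_gI_g+\frac{n|\Gamma b|^2}{6Gq^2d|b|^2}, \tag{A.6}
$$
where the sum is over coordinate blocks and
$$
I_g=(\Theta_g^1x)^T\Big(\eta|b|^2I+\sum_l\Delta_{gl}xx^T\Delta_{gl}^T\Big)^{-1}\Theta_g^1x .
$$
We bound the average $\bar I_j$ of $I_g$ over the blocks of coordinate $j$. We may assume $\delta_j(x)>0$.

If $r=2$, consider the vector
$$
f=\begin{pmatrix}x/|x|^2\\ -\sum_\sigma e_\sigma/\{(v_\sigma^\perp)^Tx\}\end{pmatrix}.
$$
It satisfies $f^T\Delta_\sigma x=0$ for every $\sigma$, $f^T\Theta^1x=1$, and $|f|^2\le(q+2)/\delta_j(x)^2$. The Cauchy–Schwarz inequality gives
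$$
\bar I_j\ge\frac{\delta_j(x)^2}{(q+2)\eta|b|^2}\ge\frac{c\kappa}{q^2}\,\frac{\delta_j(x)^2}{|b|^2}. \tag{A.7}
$$

If $r=1$, regard lines through the origin as points on a circle of length $\pi$. Let $\phi$ be the distance from $x$ to the nearest admissible line, and let $\phi_*\ge\phi$ be its distance to $v_*$. Put
$$
h=\max\{\pi/k_0,\ 1/(8q\sqrt\kappa)\}\le1/(8q).
$$
Let $y$ be a unit vector obtained by turning $x$ through an angle $\omega\in[0,h]$, away from the nearest admissible line. The gap between admissible lines that contains $x$ has length at least $\max(2\phi,4h)$. Hence $y$ is at angular distance at least $(\phi+\omega)/3$ from every admissible line.

For a block with direction $y$, the linear form $\Theta^1$ vanishes at $v_*$ and equals $\delta_j(y)$ at $y$. Therefore
$$
|\Theta^1x|=\delta_j(y)\frac{|(v_*^\perp)^Tx|}{|(v_*^\perp)^Ty|}
\ge\frac4{3\pi^2}\,\frac{(\phi+\omega)\phi_*}{\phi_*+\omega}|x|
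\ge\frac{\phi|x|}8\ge\frac{\delta_j(x)}8 .
$$
Also $|\Delta x|\le h|x|$. At least $hk_0/(2\pi)$ blocks have their direction in this arc.

With $\tau=\min(m,\sqrt\kappa)$, we have $1/(8q\tau)\le h\le2\pi p/\tau$ and $\eta\le8q/\tau^2$. Thus
$$
\bar I_j\ge\frac{ch}{h^2+\eta}\,\frac{\delta_j(x)^2}{|b|^2}\ge\frac{c\tau}{pq^2}\,\frac{\delta_j(x)^2}{|b|^2}. \tag{A.8}
$$

By (A.4), $\lambda\kappa\ge c\rho_2$ and $\lambda\tau\ge c\rho_1$. Moreover $n/G\ge m\kappa\ge\rho_r/2$. Combining (A.6)–(A.8) gives, in both cases,
$$
L(b)\ge\frac{c\rho_r}{p^2q^2}\,\frac{\sum_j\delta_j(F_jb)^2+|\Gamma b|^2}{|b|^2}. \tag{A.9}
$$

**Step 5: Identification.** Let $b=(1,\beta^T)^T$, let $\sigma$ be a point of $\prod_j\mathcal S_j$ nearest to $\beta$, and put $\mathcal D=|\beta-\sigma|^2+|\Gamma b|^2$. The numerator of the last fraction in (A.9) is at least $\mathcal D/2$, and $|b|^2\le1+2p+2\mathcal D$. That fraction is therefore at least $\min(1,\mathcal D)/(10p)$.

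If $\sigma=\beta_0$, then $\mathcal D\ge|\beta-\beta_0|^2$. Otherwise $\sigma$ is not a solution, so for some $i$,
$$
1/q\le|\Gamma_i(1,\sigma^T)^T|\le|\Gamma b|+q\sqrt p\,|\beta-\sigma|\le2q\sqrt{p\mathcal D}.
$$
This gives $\mathcal D\ge1/(4pq^4)$. In either case, $L(\beta)\ge c\rho_rp^{-4}q^{-6}\min(1,|\beta-\beta_0|^2)$. ∎

### A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

**Lemma A.4.** *Consider a uniquely satisfiable 3-CNF formula with $\ell$ variables, each occurring at most $B$ times, and designate one variable. Let $k$ be a power of two with $2\le k\le\ell$. In time polynomial in the formula size and $q$, one can construct a uniquely solvable list problem with*
$$
p\le Ck\log k,\qquad q=4^w,\qquad w=3B\lceil\ell/k\rceil,
$$
*whose first coordinate equals the value of the designated variable.*

*Proof.* Divide the variables evenly into $k$ groups, and do the same for the clauses. Regard each occurrence of a variable as a wire from its group to the group of its clause. This bipartite multigraph has maximum degree at most $w$. By König's edge-coloring theorem, it is a union of $w$ matchings.

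The Beneš network has $k$ inputs, $k$ outputs and $O(k\log k)$ nodes and edges. Any matching of inputs to outputs can be routed through it on node-disjoint paths, in polynomial time (Leighton 1992, sec. 3.2). Route each of the $w$ matchings in this way.

Give each node $v$ an integer variable $x_v\in[0,2^w)$. Its $i$th bit is the value on the wire of the $i$th matching that passes through $v$, and is fixed at zero if there is none. At an input, the list requires copies of the same variable to agree. At an output, it requires the clauses of that group to be satisfied.

For each edge $(v,v')$, add a variable $y$ and the equation $y=2^wx_v+x_{v'}$. The list of $y$ encodes the pairs that agree on the wires using that edge. In the same way, attach a variable $x_0\in\{0,1\}$ to the appropriate input and require it to equal the designated variable.

Divide all variables by $q$. Finally, add $\beta_1\in\{0,1\}$ with the equation $\beta_1=q(x_0/q)$, and pad $\Gamma$ with zero rows. Solutions correspond one-to-one to satisfying assignments. ∎

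The dimension $p$ can be increased freely by adding coordinates with list $\{0\}$.

*Proof of Theorem 2.* Choose a positive integer $K\ge6/\{t_r(a)-t\}$, and set $m=(C_1pq)^K$, where $C_1$ is a large integer depending only on the exponents. The conditions of Lemma A.3 then hold. Applied to the list problem of Lemma A.4, it yields models with $\mu\ge m^t$, which belong to $\mathcal H(p,m)$.

All constants in the construction are algebraic numbers of polynomial degree and description length. Normal variates can be generated to any required number of digits in polynomial time. An estimator can therefore be run on $\mathbb Q_0$, with total variation error at most $1/100$, in time polynomial in $n$ and in its own running time.

If the estimator succeeds, this run returns the designated bit with probability at least $2/3-1/20-1/100>0.6$. Taking majorities over $O(\log\ell)$ independent runs for each variable recovers the satisfying assignment with high probability.

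(i) We use two published results. First, rETH implies that for some $\delta>0$, no randomized $O(2^{3\delta\ell})$ algorithm decides 3-SAT on formulas with at most one solution (Calabro et al. 2008). Second, a 3-CNF formula can be written, in time $2^{\delta\ell}\ell^{O(1)}$, as a disjunction of at most $2^{\delta\ell}$ such formulas on the same variables, with each variable occurring at most $B=B(\delta)$ times (Impagliazzo, Paturi, and Zane 2001). Since a proposed assignment can be checked, no randomized $O(2^{\delta\ell})$ algorithm finds the solution of every formula covered by Lemma A.4 with this $B$.

For a fixed large $p$, choose $k\ge cp/\log p$ so that the list problem fits in dimension $p$. Then
$$
\log m\le CKB\ell(\log p)/p+O_p(1).
$$
Suppose that an estimator succeeds in time $O(m^{c_0p/\log p})$. If $p$ is large enough that $c_0p/\log p\ge a_0$, the whole procedure takes time $O(2^{C'c_0\ell})$, where $C'$ depends on neither $p$ nor $c_0$. Choosing $c_0<\delta/C'$ gives a contradiction.

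(ii) By Valiant and Vazirani (1986), a randomized polynomial-time algorithm for solving uniquely satisfiable formulas would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Introducing gate variables and chains of equal copies converts any formula to a 3-CNF formula with bounded occurrences, without changing the number of solutions. Apply Lemma A.4 with $\ell/2<k\le\ell$, so that $q=O(1)$ and $p=O(\ell\log\ell)$. Enlarge $K$ so that $p\le m^\epsilon$. A successful polynomial-time estimator would then solve these formulas in time polynomial in $\ell$. ∎

*Proof of Corollary 1.* Take the subfamilies of $\mathcal H(p,m)$ constructed in Lemma A.3. The proof of Theorem 2 uses no other models. Observations with label $0$ ensure $\mathcal C\succeq\eta I/(2G)$, so $|\xi|^2\le m\kappa\|A\|_F^2$. It follows that $E|\xi|^4\le m^C\kappa^2$, with $C$ independent of $a_0$.

For large $a_0$, Proposition 1(ii) therefore applies along every sequence of these models. Because $t>1/2$, the CUE and a quasi-posterior draw are uniformly consistent. Rounding the first coordinate produced by an algorithm of type (a) or (b) would return $\beta_{01}$ with probability at least $3/4-o(1)$. This contradicts the proof of Theorem 2(i). ∎
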